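# The Optimal Rate for Polyak–Łojasiewicz Functions with a Gradient Aiming Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

Hermant recently showed that Nesterov's momentum can accelerate the minimization of an $L$-smooth, $\mu$-Polyak–Łojasiewicz (PL) function when the cosine between the descent direction and the direction of the minimizer is at least $a$. The resulting rate is at most $a\sqrt{\mu/L}$, holds with high probability, and requires knowing $a$. We give a deterministic method that does not know $a$ and converges at rate at least $\max\{a^2,\mu/L\}$. We also prove a matching lower bound for all randomized first-order algorithms. When $C\mu/L\le a^2\le 1/2$, for a numerical constant $C$, the minimax squared distance to the minimizer after $k$ queries is exactly $(1-a^2)^k$, and our method attains this exponent. For smaller $a$, gradient descent is optimal up to a constant factor in the rate.

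## 1 Introduction

On smooth PL functions, gradient descent converges linearly at rate $\mu/L$ [10, 14], and deterministic first-order methods can improve this rate only by a constant factor [18]. Acceleration therefore needs more structure. Hermant [8] proposes to add the *aiming condition*
$$\langle\nabla f(x),x-x^*\rangle\ge a\,\|\nabla f(x)\|\,\|x-x^*\|, \tag{1}$$
where $x^*$ is the minimizer and $a\in(0,1]$. The main result of that work [8, Theorem 5.3(ii)] is that a randomized version of Nesterov's method converges, with high probability, at essentially the rate
$$\Lambda_{\rm NM}:=a\Big(\frac{\mu_0}{L_0}\Big)^{1/4}\sqrt{\frac{\mu}{L}}. \tag{2}$$
Here $\mu_0\le L_0$ are the constants of the lower and upper quadratic growth of $f$.

Three questions remain. Is (2) the best possible rate? How large must $a$ be for acceleration to be possible, a question examined numerically in [8, Section 7.2]? Can one accelerate without knowing $a$, whose definition involves the unknown minimizer? We answer all three.

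### 1.1 Contributions

**(1.)** Section 4.1 introduces a deterministic method that uses one gradient per iteration and none of $a,\mu_0,L_0$. Under the assumptions of [8], its rate is $\max\{\lambda_a,\mu/L\}$, where
$$\lambda_a:=\begin{cases}-\log(1-a^2),& a\le 1/\sqrt2,\\ \log(4a^2),& a>1/\sqrt2.\end{cases}$$
Since $\lambda_a\ge a^2$, this is never smaller than (2), and the ratio is unbounded. A variant attains the rate $\lambda_a$ without knowing any constant of the problem.

**(2.)** Section 4.2 shows that no randomized algorithm contracts faster than $1-a^2$ per query, once $L/\mu$ exceeds a constant multiple of $1/a^2$. For $a\le1/\sqrt2$, this determines the minimax error exactly, for every number of queries.

**(3.)** We deduce that the threshold for acceleration is $a\asymp\sqrt{\mu/L}$. The constants $\mu_0$ and $L_0$ affect neither this threshold nor the optimal rate above it, provided that $L_0\ge2\mu_0$ and $L>C\mu_0$.

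### 1.2 Related Work on Aiming Conditions

The constant $a$ is the condition number used by Shor [15] and Goffin [5] to study normalized subgradient methods. When $a$ is known, the rate $\lambda_a$ is theirs (Lemma 3.1). Kim [11] treats non-convex functions in this way, also with the condition number as an input. Our upper bound is new in that it keeps the full exponent when $a$ is unknown.

Testing a guessed constant against the observed gradient norm is a classical idea [4, 13], and doubling schemes exist for subgradient methods [9]. These schemes revise the guess by a fixed factor, which costs at least a constant factor in the rate. We use small, vanishing revisions, suggested by an analogy with posted-price auctions [12].

The closest lower bound is due to Guille-Escuret, Goujaud, Ibrahim and Mitliagkas [6]. Their Theorem 2 gives the factor $(1-a^2)^k$ for deterministic methods, on a class of functions that satisfy (1). Their construction does not control the smoothness constant, so it does not apply to the class of [8]. Indeed, that bound is false when $L/\mu<1/a^2$.

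Yue, Fang and Lin [18] treat smooth PL functions, for deterministic methods, up to constants, and without quantifying (1). Like them, we use a chain with geometrically decreasing scales. Its links are linear functions multiplied by a radial cutoff, a device also found in [6]. To handle randomized algorithms we use the random rotation technique of [1, 17].

## 2 Background

Throughout, $f:\mathbb R^d\to\mathbb R$ is $C^1$ and has a unique minimizer $x^*$. We write $\Delta(x):=f(x)-f(x^*)$ and $\kappa:=L/\mu$. The notation $O(\cdot)$ hides numerical constants only. A method has **convergence rate** $\Lambda$ if $\Delta(x_k)\le e^{-\Lambda k+o(k)}\Delta(x_0)$.

### 2.1 Algorithms

Gradient descent is
$$x_{k+1}=x_k-\tfrac1L\nabla f(x_k). \tag{GD}$$
Nesterov's momentum method starts from $z_0=x_0$ and iterates
$$y_k=x_k+\alpha_k(z_k-x_k),\quad x_{k+1}=y_k-\gamma\nabla f(y_k),\quad z_{k+1}=z_k+\beta_k(y_k-z_k)-\gamma'\nabla f(y_k). \tag{NM}$$
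The rate (2) is obtained with the random *continuized* coefficients of [3, 16].

A *randomized first-order algorithm with $k$ queries* evaluates $(f,\nabla f)$ at points $x_0,\dots,x_{k-1}$ and returns $x_k$. Each point is a measurable function of the earlier answers and of an independent random seed.

### 2.2 Function Classes

We keep the notation of [8].

**Definition 2.1.** Each class below consists of the functions that satisfy the stated inequality everywhere.

- $\mathrm{LS}^L$: $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac L2\|y-x\|^2$.
- $\mathrm{PL}^\mu$: $\|\nabla f(x)\|^2\ge2\mu\Delta(x)$.
- $\mathrm{AC}^a$: inequality (1).
- $\mathrm{QG}_-^{\mu_0}$: $\Delta(x)\ge\frac{\mu_0}2\|x-x^*\|^2$.
- $\mathrm{QG}_+^{L_0}$: $\Delta(x)\le\frac{L_0}2\|x-x^*\|^2$.

For $0<\mu\le\mu_0\le L_0\le L$, let $\mathcal F$ be the intersection of these five classes. It is standard that $\mathrm{PL}^\mu\subset\mathrm{QG}_-^\mu$ and $\mathrm{LS}^L\subset\mathrm{QG}_+^L$; see [10] and [8, Section 2.3]. The choice $(\mu_0,L_0)=(\mu,L)$ therefore gives $\mathcal F=\mathrm{PL}^\mu\cap\mathrm{AC}^a\cap\mathrm{LS}^L$.

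For $f\in\mathrm{PL}^\mu\cap\mathrm{LS}^L$, a step of (GD) decreases $f$ by at least $\|\nabla f\|^2/(2L)$. Hence it multiplies $\Delta$ by at most $1-\mu/L$, and
$$2\mu\Delta(x)\le\|\nabla f(x)\|^2\le2L\Delta(x),\qquad \mu\|x-x^*\|\le\|\nabla f(x)\|\le L\|x-x^*\|. \tag{3}$$

**Table 1.** Convergence rates on $\mathcal F$. The last row assumes $L_0\ge2\mu_0$ and $L>C\mu_0$.

| Method | Rate | Constants used |
|---|---|---|
| (GD) [10, 14] | $\mu/L$ | $L$ |
| Continuized (NM) [8] | $a(\mu_0/L_0)^{1/4}\sqrt{\mu/L}$ | $a,\mu,\mu_0,L_0,L$ |
| Normalized gradient [5, 15] | $\lambda_a$ | $a$, a bound on the initial distance |
| Theorem 4.1 | $\max\{\lambda_a,\mu/L\}$ | $\mu,L$ |
| Corollary 4.2 | $\lambda_a$ | none |
| Any method (Theorem 4.3) | at most $-\log(1-\max\{a^2,C\mu/L\})$ | any |

## 3 Acceleration by Momentum: A Geometric Mean of Two Rates

We first recall what the aiming condition gives on its own. For $\lambda\in[0,\log4]$, set
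$$\sigma(\lambda):=\min\big\{e^{-\lambda/2},\sqrt{1-e^{-\lambda}}\big\}.$$

**Lemma 3.1** (Shor [15], Goffin [5]). *Let $f\in\mathrm{AC}^a$ and $0\le\lambda\le\lambda_a$. If $\nabla f(x)\neq0$ and $\|x-x^*\|\le R$, then*
$$y:=x-\sigma(\lambda)R\,\frac{\nabla f(x)}{\|\nabla f(x)\|}\quad\text{satisfies}\quad\|y-x^*\|\le e^{-\lambda/2}R.$$

*Proof.* The map $c\mapsto\lambda_c$ is an increasing bijection from $[0,1]$ to $[0,\log4]$, so $\lambda=\lambda_c$ for some $c\le a$. Put $r=\|x-x^*\|/R\in[0,1]$ and $\sigma=\sigma(\lambda)$. By (1) and convexity in $r$,
$$\|y-x^*\|^2/R^2\le r^2-2c\sigma r+\sigma^2\le\max\{\sigma^2,\,1-2c\sigma+\sigma^2\}.$$
If $c\le1/\sqrt2$, then $\sigma=c$ and the maximum is $1-c^2$. Otherwise $\sigma=1/(2c)$ and the maximum is $1/(4c^2)$. In both cases it equals $e^{-\lambda}$. ∎

**Momentum interpolates between two simpler rates.** Lemma 3.1 gives a rate of at least $a^2$ using angles only. Gradient descent gives $\mu/L$ without using angles. The rate (2) is at most the geometric mean of the two. More precisely, if $S:=\kappa\Lambda_{\rm NM}$ is the speed-up over (GD) proved in [8], then the rate $a^2$ corresponds to the speed-up
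$$a^2\kappa=S^2\sqrt{L_0/\mu_0}. \tag{4}$$

**Retuning the momentum is not enough.** The functions $\frac\nu2\|x\|^2$ with $\nu\in[\mu,L]$ belong to $\mathrm{PL}^\mu\cap\mathrm{AC}^1\cap\mathrm{LS}^L$. Suppose the coefficients of (NM) are chosen from $(a,\mu,L)$ alone. Then $x_k=p_k(\nu)x_0$, where $p_k$ has degree at most $k$ and $p_k(0)=1$. For $\kappa\ge2$, the classical Chebyshev bound applied to $\mathbb E\,p_k$ limits the worst-case rate of $\mathbb E\,\Delta(x_k)$ to $O(\kappa^{-1/2})$. This is far below $a^2$ when $a\gg\kappa^{-1/4}$.

## 4 Optimal Acceleration for PL Functions with an Aiming Condition

### 4.1 Acceleration with an Unknown Aiming Constant

Lemma 3.1 is sensitive to the choice of $\lambda$. A value below $\lambda_a$ gives a slower rate. With a value above $\lambda_a$, the steps may vanish before the minimizer is reached. Our method maintains an upper bound $\bar\lambda_k$ on $\lambda_a$ and tries a value slightly below it.

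Set $D:=2\log(2\kappa)$, $\bar\lambda_0:=\log4$ and $R_0:=\|\nabla f(x_0)\|/\mu$. As long as $\bar\lambda_k>\mu/L$, compute
$$\hat\lambda_k=\max\Big\{\bar\lambda_k-\frac D{k+1},\,0\Big\},\qquad y_k=x_k-\sigma(\hat\lambda_k)R_k\frac{\nabla f(x_k)}{\|\nabla f(x_k)\|},$$
and update
$$(x_{k+1},R_{k+1},\bar\lambda_{k+1})=\begin{cases}\big(y_k,\ e^{-\hat\lambda_k/2}R_k,\ \bar\lambda_k\big)&\text{if }\|\nabla f(y_k)\|\le Le^{-\hat\lambda_k/2}R_k,\\[2pt] \big(x_k,\ \|\nabla f(x_k)\|/\mu,\ \hat\lambda_k\big)&\text{otherwise.}\end{cases} \tag{ANG}$$
Iteration $k$ is *accepted* in the first case and *rejected* in the second. Once $\bar\lambda_k\le\mu/L$, all further iterations are steps of (GD). If $\nabla f(x_k)=0$, the method stays at $x_k=x^*$. We call this the adaptive normalized gradient method. Each iteration uses one new gradient and no function value.

**Theorem 4.1.** *Let $f\in\mathrm{PL}^\mu\cap\mathrm{AC}^a\cap\mathrm{LS}^L$. For every $k\ge1$, the iterates of (ANG) satisfy*
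$$\Delta(x_k)\le(2\kappa)^{5+2\log k}\,\exp\Big(-\max\Big\{\lambda_a,\frac\mu L\Big\}\,k\Big)\,\Delta(x_0).$$

The proof is in Appendix A.1. Its key point is the margin $D/(k+1)$. A rejection may multiply $R_k$ by $\kappa$. It also proves that $\lambda_a$ is below $\bar\lambda_k-D/(k+1)$, which lowers the progress required of the first $k+1$ iterations by $D$. The second effect pays for the first.

The constants $\mu$ and $L$ can be dispensed with too. For $j=1,2,\dots$, run $2^j$ iterations of (ANG) with $(e^{-j^2},e^{j^2})$ in place of $(\mu,L)$. Start each phase afresh from the iterate with the smallest gradient norm so far. Let $\hat x_k$ be that iterate after $k$ iterations in total.

**Corollary 4.2.** *Let $f\in\mathrm{PL}^\mu\cap\mathrm{AC}^a\cap\mathrm{LS}^L$, and let $j_0$ be the least positive integer with $j_0^2\ge\max\{\log L,\log(1/\mu)\}$. For every $k\geq 1$,*
$$\Delta(\hat x_k)\le\kappa\,\exp\big(24\log_2^4(k+1)-\lambda_a(k-2^{j_0})\big)\,\Delta(x_0).$$

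See Appendix A.2 for the proof.

**Comparison of Convergence Rates.** The rate of Theorem 4.1 exceeds (2) by a factor of at least
$$\Big(\frac{L_0}{\mu_0}\Big)^{1/4}\max\Big\{a\sqrt\kappa,\ \frac1{a\sqrt\kappa}\Big\}.$$
By (4), whenever [8] proves a speed-up over (GD), ours is at least its square. For $a=0.1$ and $\kappa=10^6$, the rates of (GD), (NM) and (ANG) are $10^{-6}$, at most $10^{-4}$, and at least $10^{-2}$.

Our prefactor is larger than that of [8]. In the iteration count for relative accuracy $\varepsilon$, it adds $(5+2\log k)\log(2\kappa)$ to $\log(1/\varepsilon)$.

If $\nabla f$ is $L$-Lipschitz and $\mu<L$, then (GD) in fact contracts $\Delta$ by $(1-\mu/L)^2$ [2, Theorem 3.1]. One may then use $-2\log(1-\mu/L)$ as the switching threshold. The same proof gives Theorem 4.1 with this number in place of $\mu/L$.

### 4.2 A Matching Lower Bound

**Theorem 4.3.** *There is a numerical constant $C\ge2$ with the following property. Let $a\in(0,1)$, and let $0<\mu\le\mu_0\le L_0\le L$ satisfy*
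$$L_0\ge2\mu_0,\qquad L\ge C\max\{\mu_0,\ \mu/a^2\}.$$
*For every $k\ge1$ and $\varepsilon\in(0,1)$, there are a dimension $d$ and a random function $f\in\mathcal F$ on $\mathbb R^d$, with $L$-Lipschitz gradient and $\|x^*\|\le1$, on which every randomized first-order algorithm with $k$ queries satisfies*
$$\|x_k-x^*\|^2\ge(1-\varepsilon)(1-a^2)^k\quad\text{and}\quad\Delta(x_k)\ge\frac{1-\varepsilon}2(1-a^2)^k\Delta(0)$$
*with probability at least $1-\varepsilon$.*

The function is built in Section 5, and the proof is completed in Appendix B. To state the consequence, define the minimax error
$$\mathcal R_k:=\sup_{d}\ \inf_{\text{algorithms}}\ \sup_{f\in\mathcal F,\ \|x^*\|\le1}\mathbb E\|x_k-x^*\|^2.$$
The algorithms here are randomized, make $k$ queries, and may know all five constants.

**Corollary 4.4.** *Let $a\le1/\sqrt2$, $L_0\ge2\mu_0$ and $L>C\mu_0$. For every $k\ge1$:*

*(i) If $a^2\ge C\mu/L$, then $\mathcal R_k=(1-a^2)^k$.*

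*(ii) If $a^2<C\mu/L$, then $(1-C\mu/L)^k\le\mathcal R_k\le\frac{L_0}{\mu_0}(1-\mu/L)^k$.*

*Proof.* For the upper bound in (i), iterate Lemma 3.1 with $\lambda=\lambda_a$, starting from $x_0=0$ and $R=1$. For the upper bound in (ii), run (GD) from $0$ and use quadratic growth. The lower bounds follow from Theorem 4.3 as $\varepsilon\to0$. In (ii), apply it with $a'=\sqrt{C\mu/L}\in(a,1)$ and use $\mathrm{AC}^{a'}\subset\mathrm{AC}^a$. ∎

For the whole class $\mathrm{PL}^\mu\cap\mathrm{AC}^a\cap\mathrm{LS}^L$, the conditions on $\mu_0$ and $L_0$ reduce to $\kappa>C$.

**The Threshold for Acceleration.** The rate of (GD) can be improved by an unbounded factor exactly when $a^2\kappa\to\infty$. The factor $(L_0/\mu_0)^{1/4}$ in the sufficient condition of [8, equation (8)] is thus unnecessary. In regime (i), Theorem 4.1 and Corollary 4.2 both have the optimal exponent, including its constant. Statement (ii) also extends the bound of [18] to randomized algorithms, as conjectured there.

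**What Is Not Settled.** The constant in regime (ii) is not determined. For $a>1/\sqrt2$, a gap remains between $\log(4a^2)$ and $-\log(1-a^2)$. The lower bound needs a large dimension. We do not treat the continuous-time, stochastic-gradient or averaged settings of [8].

## 5 A Hard Function with a Prescribed Aiming Constant

We need a smooth function that reveals one coordinate per query and satisfies (1) everywhere with no loss in the constant. We obtain (1) from the following implication, valid for vectors $g,v$ and $\alpha\in(0,1)$:
$$\|v-g\|^2\le(1-\alpha^2)\|v\|^2\ \Longrightarrow\ 2\langle g,v\rangle\ge\|g\|^2+\alpha^2\|v\|^2\ge2\alpha\|g\|\|v\|. \tag{5}$$
The hypothesis of (5) is a sum over coordinates, so it can be checked one link at a time.

**Parameters.** Fix an integer $N\geq 2$ and numbers $a,\alpha,\delta$ such that
$$0<a<\alpha<1,\qquad a\le\delta\le1,\qquad1-\delta\le q:=\sqrt{1-\alpha^2}. \tag{6}$$
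Put $\omega:=\delta/1000$, $I:=[1-\omega,1+\omega]$, and $b_i:=\alpha q^{i-1}$ for $1\le i\le N$.

**The link.** For $(s,t)\in\mathbb R^2$, define
$$\rho:=\frac{\sqrt{(s-1)^2+(t-1)^2}}\omega,\qquad H(s,t):=(t-1)\max\{1-\rho,0\}^2.$$

**Lemma 5.1.** *The function $H$ is $C^1$, its gradient is $O(1/\delta)$-Lipschitz, and $\nabla H(1,1)=(0,1)$. Both $H$ and $\nabla H$ vanish outside $I\times I$. Moreover $|H|\le\omega$, $|\partial_sH|\le\frac14$, $|\partial_tH|\le1$, and*
$$(\partial_tH)^2+3|\partial_sH|\le s^2\,\mathbf 1_{s\in I}. \tag{7}$$

*Proof.* Write $(s-1,t-1)=\omega\rho(\cos\vartheta,\sin\vartheta)$. For $0<\rho\le1$,
$$\partial_sH=-\rho(1-\rho)\sin2\vartheta,\qquad\partial_tH=(1-\rho)^2-2\rho(1-\rho)\sin^2\vartheta.$$
This gradient tends to $(0,1)$ as $\rho\to0$ and vanishes at $\rho=1$, so $H$ is $C^1$. In the variables $(u,v)=(s-1,t-1)/\omega$, we have $H=\omega(v-2v\rho+v\rho^2)$ on the unit disc. The function $v\rho$ is smooth away from the origin and positively homogeneous of degree two, so its second derivatives are bounded. Thus $\nabla H$ is $O(1/\omega)$-Lipschitz.

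The formulas give $|\partial_sH|\le\rho(1-\rho)\le\frac14$ and
$$-\tfrac13\le(1-\rho)(1-3\rho)\le\partial_tH\le(1-\rho)^2.$$
It remains to prove (7) for $\rho\le1$. If $\partial_tH\ge0$, its left side is at most
$$(1-\rho)^4+3\rho(1-\rho)=1-\rho(1-3\rho+3\rho^2)-\rho^3(1-\rho)\le1-\rho/4.$$
If $\partial_tH<0$, it is at most $\frac19+\frac34<\frac78$. In both cases it is at most $1-\rho/8$, while $s^2\ge1-2\omega\rho\ge1-\rho/8$. ∎

**The chain.** Let $\ell$ be the continuous function equal to $1$ on $I$, equal to $\delta$ outside $[1-2\omega,1+2\omega]$, and affine on the two remaining intervals. For $w\in\mathbb R^N$, put $t_i:=w_i/b_i$ and $t_0:=0$. Define
$$h(s,t):=\int_0^t\tau\,\ell(\tau)\,d\tau-H(s,t),\qquad F(w):=\sum_{i=1}^Nb_i^2\,h(t_{i-1},t_i).$$

**Proposition 5.2.** *For every $w\in\mathbb R^N$:*

*(i) $\|w-\nabla F(w)\|\le q\|w\|$.*

*(ii) $0.99\,\frac\delta2\|w\|^2\le F(w)\le1.01\,\frac\delta2\|w\|^2$.*

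*(iii) $\|\nabla F(w)\|\ge0.748\,a\|w\|$.*

*Proof.* Let $A_i:=\partial_tH(t_{i-1},t_i)$ and $B_i:=\partial_sH(t_{i-1},t_i)$, with $B_{N+1}:=0$. Note that $A_1=B_1=0$. Since $b_{i+1}=qb_i$,
$$\partial_iF(w)=b_i\big(t_i\ell(t_i)-A_i-q^2B_{i+1}\big).$$
Let $J:=\{i:t_i\in I\}$. For $i\notin J$ we have $A_i=B_{i+1}=0$, so $\partial_iF=\ell(t_i)w_i$.

**Step 1 (aiming).** For $i\notin J$, (6) gives $|w_i-\partial_iF|\le(1-\delta)|w_i|\le q|w_i|$. For $i\in J$, we have $\ell(t_i)=1$, $|A_i|\le1$ and $q^2|B_{i+1}|\le1$, so
$$(w_i-\partial_iF)^2=b_i^2(A_i+q^2B_{i+1})^2\le b_i^2\big(A_i^2+3q^2|B_{i+1}|\big).$$
We sum, shift the index in the second term, and apply (7):
$$\sum_{i\in J}(w_i-\partial_iF)^2\le\sum_{i=2}^Nb_i^2\big(A_i^2+3|B_i|\big)\le\sum_{i=2}^Nb_i^2t_{i-1}^2\mathbf 1_{i-1\in J}\le q^2\sum_{i\in J}w_i^2.$$
This proves (i).

**Step 2 (quadratic growth).** The function $\tau(\ell(\tau)-\delta)$ is nonnegative, is supported in $[1-2\omega,1+2\omega]$, and has integral $3\omega(1-\delta)$. Together with $|H|\le\omega$, this gives
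$$\big|h(s,t)-\tfrac\delta2t^2\big|\le4\omega\,\mathbf 1_{t\ge0.998}\le5\omega t^2=0.01\,\tfrac\delta2t^2.$$
Summing with weights $b_i^2$ proves (ii).

**Step 3 (gradient norm).** For $i\notin J$, we have $|\partial_iF|\ge\delta|w_i|\ge a|w_i|$. If $J\neq\emptyset$, let $m:=\min J$. Then $t_{m-1}\notin I$, so $A_m=0$ and
$$\partial_mF\ge b_m\big(1-\omega-\tfrac14\big)\ge0.749\,b_m.$$
On the other hand,
$$\sum_{i\in J}w_i^2\le1.001^2\sum_{i\ge m}b_i^2\le1.001^2\,b_m^2/\alpha^2.$$
Hence $(\partial_mF)^2\ge(0.748\,a)^2\sum_{i\in J}w_i^2$, which proves (iii). ∎

## Appendix A. Proofs of Section 4.1

### A.1 Proof of Theorem 4.1

The bound is trivial once an iterate equals $x^*$, so we consider only earlier iterations. Let $K\in\{1,2,\dots,\infty\}$ be the first index with $\bar\lambda_K\le\mu/L$. The sequence $\bar\lambda_k$ is nonincreasing. The initialization and both branches of (ANG) ensure that
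$$\|\nabla f(x_k)\|\le LR_k\qquad(k\le K). \tag{8}$$

**Step 1 (a rejection implies $\hat\lambda_k>\lambda_a$).** Let $k<K$ and suppose that $\hat\lambda_k\le\lambda_a$. Let $m\le k$ be the smallest index such that iterations $m,\dots,k-1$ are all accepted. Either $m=0$ or iteration $m-1$ is rejected. In both cases, (3) gives
$$R_m=\|\nabla f(x_m)\|/\mu\ge\|x_m-x^*\|.$$
For $m\le j\le k$ we have $\bar\lambda_j=\bar\lambda_k$, and so $\hat\lambda_j\le\hat\lambda_k\le\lambda_a$. Applying Lemma 3.1 for $j=m,\dots,k$ gives $\|y_k-x^*\|\le e^{-\hat\lambda_k/2}R_k$. By (3), iteration $k$ is accepted.

A rejection therefore implies $\hat\lambda_k>\lambda_a$. Since $\bar\lambda_0=\log4\ge\lambda_a$, we conclude that
$$\bar\lambda_k\ge\lambda_a\qquad(k\le K). \tag{9}$$

**Step 2 (a Lyapunov sequence).** Define
$$E_k:=k\bar\lambda_k+2\log(R_k/R_0),$$
so that $E_0=0$. If iteration $k$ is accepted, then
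$$E_{k+1}-E_k=\bar\lambda_k-\hat\lambda_k\le\frac D{k+1}.$$
If it is rejected, then $\hat\lambda_k>0$ by Step 1, so $\bar\lambda_{k+1}=\bar\lambda_k-D/(k+1)$. Also $R_{k+1}\le\kappa R_k$ by (8). Hence
$$E_{k+1}-E_k\le\bar\lambda_k-D+2\log\kappa=\bar\lambda_k-\log4\le0.$$
It follows that $E_k\le D(1+\log k)$ for $1\le k\le K$. By (3) and (8),
$$\Delta(x_k)\le\frac{L^2R_k^2}{2\mu}=\frac{\kappa^2\|\nabla f(x_0)\|^2}{2\mu}\,e^{E_k-k\bar\lambda_k}\le\kappa^3e^{E_k-k\bar\lambda_k}\Delta(x_0). \tag{10}$$

**Step 3 (conclusion).** Note that $e^{D(1+\log k)}=(2\kappa)^{2+2\log k}$. If $k<K$, then $\bar\lambda_k\ge\max\{\lambda_a,\mu/L\}$ by (9), and (10) gives the theorem.

If $k\ge K$, then $\lambda_a\le\bar\lambda_K\le\mu/L$, so the required rate is $\mu/L$. Iteration $K-1$ was rejected, so $x_K=x_{K-1}$. We apply (10) at index $K-1$, where $\bar\lambda_{K-1}>\mu/L$, and then $k-K$ steps of (GD):
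$$\Delta(x_k)\le\kappa^3(2\kappa)^{2+2\log k}e^{-(k-1)\mu/L}\Delta(x_0).$$
Since $e^{\mu/L}\le4$, the theorem follows. ∎

### A.2 Proof of Corollary 4.2

For $j\ge j_0$, the constants used in phase $j$ are valid for $f$, and their ratio is $\kappa_j=e^{2j^2}$. By Theorem 4.1 and (3), the first $n$ iterations of this phase, for $1\le n\le2^j$, multiply the smallest squared gradient norm by at most
$$(2\kappa_j)^{6+2\log n}e^{-\lambda_an}\le\exp(24j^3-\lambda_an).$$
The earlier phases use fewer than $2^{j_0}$ iterations and cannot increase the smallest gradient norm. Iteration $k$ belongs to a phase of index at most $\log_2(k+1)$. Multiplying over the phases gives
$$\|\nabla f(\hat x_k)\|^2\le\exp\big(24\log_2^4(k+1)-\lambda_a(k-2^{j_0})\big)\|\nabla f(x_0)\|^2.$$
We conclude with (3). ∎

## Appendix B. Proof of Theorem 4.3

We work in the oracle model of [7], as described in Section 2.1. Set
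$$\delta:=\min\{1,\ a\sqrt{\mu_0/\mu}\}\in[a,1].$$
Since $1-\delta\le1-a<\sqrt{1-a^2}$, condition (6) holds for all $\alpha>a$ close enough to $a$. Fix such an $\alpha$, and then $N>k$, so that
$$q^{2k}-q^{2N}\ge(1-\varepsilon/2)(1-a^2)^k. \tag{11}$$

**Step 1 (embedding).** Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $u_1,\dots,u_N$. Put $x^*:=Ub$, so that $\|x^*\|^2=1-q^{2N}\le1$. For $x\in\mathbb R^d$, write
$$r:=\|x-x^*\|,\qquad w:=b-U^\top x,\qquad t_i:=w_i/b_i=1-\langle u_i,x\rangle/b_i,\qquad t_0:=0.$$
Define
$$f_U(x):=F(w)+\tfrac\delta2\|x-UU^\top x\|^2.$$
The decomposition $x-x^*=-Uw+(x-UU^\top x)$ is orthogonal. Proposition 5.2 and (6) therefore give
$$\|x-x^*-\nabla f_U(x)\|\le qr,\qquad0.99\,\tfrac\delta2r^2\le f_U(x)\le1.01\,\tfrac\delta2r^2,\qquad\|\nabla f_U(x)\|\ge0.748\,ar. \tag{12}$$
By (5), $f_U\in\mathrm{AC}^\alpha$. With $\psi(s,t):=h(s,t)-\frac\delta2(t-1)^2$, we can also write
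$$f_U(x)=\tfrac\delta2\|x\|^2+\sum_{i=1}^Nb_i^2\,\psi(t_{i-1},t_i).$$
We have
$$\nabla\psi=\big(-\partial_sH,\ t(\ell(t)-\delta)+\delta-\partial_tH\big).$$
This gradient has norm $O(1)$, is $O(1/\delta)$-Lipschitz, and vanishes at $p_0:=(1,1)$.

**Step 2 (two cutoffs).** We make $\psi$ constant near $p_0$, and we remove the dependence on $U$ far from the origin. Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. For $0<\eta\le\min\{\delta/4,\varepsilon/2\}$, define
$$P(p):=\zeta\big(\|p-p_0\|/\eta\big)\big(\psi(p)-\psi(p_0)\big),\qquad G(x):=\sum_{i=1}^Nb_i^2\,(\psi-P)(t_{i-1},t_i),$$
$$\tilde f_U(x):=\tfrac\delta2\|x\|^2+\zeta(\eta\|x\|)\,G(x).$$

On the disc $\|p-p_0\|\le2\eta$, we have $|\psi-\psi(p_0)|=O(\eta^2/\delta)$ and $\|\nabla\psi\|=O(\eta/\delta)$. By the product rule, $|P|=O(\eta^2/\delta)$, $\|\nabla P\|=O(\eta/\delta)$, and $\nabla P$ is $O(1/\delta)$-Lipschitz.

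Each term of $G$ has an $O(1/\delta)$-Lipschitz gradient, because $b_i\le b_{i-1}$. Terms whose indices have the same parity involve disjoint coordinates of $w$. Hence $\nabla G$ is $O(1/\delta)$-Lipschitz. Moreover $|\partial G/\partial w_i|=O(b_i)$ and $|G(0)|=O(1)$, so
$$\|\nabla G(x)\|=O(1),\qquad|G(x)|=O(1+\|x\|). \tag{13}$$
The gradient and Hessian of $x\mapsto\zeta(\eta\|x\|)$ have norms $O(\eta)$ and $O(\eta^2)$, and they vanish when $\|x\|>2/\eta$. By the product rule and (13), $\nabla\tilde f_U$ is $O(1/\delta)$-Lipschitz.

We claim that
$$|f_U-\tilde f_U|\le\xi r^2,\qquad\|\nabla f_U-\nabla\tilde f_U\|\le\xi r,\qquad\text{with }\xi=O(\eta/\delta). \tag{14}$$
To see this, write
$$f_U-\tilde f_U=\sum_{i=1}^Nb_i^2P(t_{i-1},t_i)+\big(1-\zeta(\eta\|x\|)\big)G(x).$$

- In the sum, the $i$-th term is $O(\eta^2/\delta)b_i^2$, and the derivative of the sum in $w_i$ is $O(\eta/\delta)b_i$. Both vanish unless $t_i\ge1/2$, in which case $b_i\le2|w_i|$. Since $\|w\|\le r$, the sum satisfies (14).
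- The last term vanishes unless $\|x\|\ge1/\eta$, in which case $r\ge\|x\|/2\ge1/(2\eta)$. By (13), its value is then $O(r)=O(\eta r^2)$, and its gradient is $O(1)=O(\eta r)$.

This proves (14).

**Step 3 (membership in $\mathcal F$).** Fix $\eta$ so small that
$$\xi\le\min\{0.005\,\delta,\ 0.008\,a,\ 0.3\,a(\alpha-a)\}.$$
This choice does not depend on $d$ or $U$. By (12) and (14),
$$0.98\,\tfrac\delta2r^2\le\tilde f_U(x)\le1.02\,\tfrac\delta2r^2,\qquad\|\nabla\tilde f_U(x)\|\ge0.74\,ar,$$
and
$$\langle\nabla\tilde f_U(x),x-x^*\rangle-a\|\nabla\tilde f_U(x)\|\,r\ge(\alpha-a)\|\nabla f_U(x)\|\,r-2\xi r^2\ge0.$$
The hard function is
$$f:=\frac{1.9\,\mu_0}\delta\,\tilde f_U.$$
Its unique minimizer is $x^*$, with $f(x^*)=0$, and it belongs to $\mathrm{AC}^a\cap\mathrm{QG}_-^{\mu_0}\cap\mathrm{QG}_+^{2\mu_0}$. It also belongs to $\mathrm{PL}^\mu$, since for $x\ne x^*$,
$$\frac{\|\nabla f(x)\|^2}{2f(x)}\ge\frac{1.9\cdot0.74^2}{1.02}\cdot\frac{\mu_0a^2}{\delta^2}\ge\mu.$$
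By Step 2, there is a numerical constant $C\ge2$ such that $\nabla f$ is Lipschitz with constant at most
$$C\mu_0/\delta^2=C\max\{\mu_0,\mu/a^2\}.$$
This is the constant $C$ of the theorem. Under its assumptions, $f\in\mathcal F$ for every $U$.

**Step 4 (one direction per query).** For $1\le m\le N$, let $f^{(m)}$ be obtained from $f$ by replacing each term of $G$ of index $i>m$ with the constant $b_i^2\psi(p_0)$. Then $f^{(m)}$ depends on $U$ only through $u_1,\dots,u_m$.

Put $\theta:=\eta^2b_N/4$. Let $0\le m<N$, and suppose that a point $x$ satisfies
$$|\langle u_j,x\rangle|\le\theta\|x\|\quad\text{for all }j>m. \tag{15}$$
We claim that $f=f^{(m+1)}$ in a neighborhood of $x$. If $\|x\|>2/\eta$, the factor $\zeta(\eta\|\cdot\|)$ vanishes near $x$, and the claim is clear. Otherwise, (15) gives $|t_j-1|\le\eta/2$ for all $j>m$. For $i>m+1$, the pair $(t_{i-1},t_i)$ then lies in the open disc of radius $\eta$ around $p_0$. On this disc $\psi-P=\psi(p_0)$, which proves the claim.

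**Step 5 (random rotation).** Draw $U$ uniformly, independently of the seed of the algorithm. Consider an auxiliary run $y_0,\dots,y_k$ with the same seed, in which the query $y_m$ is answered using $f^{(m+1)}$. Then $y_m$ is a function of the seed and of $u_1,\dots,u_m$.

Conditionally on these variables, each $u_j$ with $j>m$ is uniform on the unit sphere of a subspace of dimension $d-m$. The conditional expectation of $\langle u_j,y_m\rangle^2$ is thus at most $\|y_m\|^2/(d-m)$.

Let $\Omega$ be the event that $y_m$ satisfies (15) with index $m$, for every $m\le k$. Markov's inequality and a union bound give
$$\mathbb P(\Omega^c)\le\frac{N^2}{\theta^2(d-N)}.$$
Choose $d$ so that this is at most $\varepsilon$.

On $\Omega$, Step 4 and induction on $m$ show that the true run coincides with the auxiliary run. In particular, $x_k$ satisfies (15) with index $k$. If $\|x_k\|>2/\eta$, then $\|x_k-x^*\|\ge1$. Otherwise $t_j\ge1-\eta/2$ for all $j>k$, and (11) gives
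$$\|x_k-x^*\|^2\ge\sum_{j>k}b_j^2t_j^2\ge(1-\eta)(q^{2k}-q^{2N})\ge(1-\varepsilon)(1-a^2)^k.$$
The distance bound holds in both cases. The bound on function values follows from $\Delta(x_k)\ge\frac{\mu_0}2\|x_k-x^*\|^2$ and $\Delta(0)\le\mu_0\|x^*\|^2\le\mu_0$. ∎
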